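\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Loss-Specific Risk Bounds for Gradient Descent on Separable Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case high-probability risk of unregularized gradient descent on separable data, up to a $\log\log n$ factor, separately for each smooth convex loss that satisfies two mild conditions. With $T$ steps of size $\eta$, sample size $n$, margin $\gamma$ and failure probability $\delta$, the rate is
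\[
\frac{r^2}{\gamma^2\eta T}+\frac{\lambda\,\omega(r)}{\gamma^2 n}+\frac{\omega(r/\gamma)\log(1/\delta)}{n}.
\]
Here $r$ is set by the decay of the loss at positive margins, $\omega$ is its growth at negative margins, and $\lambda$ is explicit. For growth $x^\nu$ with $1\le\nu<2$ we have $\lambda=\Theta(1)$, and the bounds match up to constants. For quadratic growth $\lambda$ is logarithmic in $\min\{1/\gamma,\eta T/n\}$, and we prove that this logarithm is necessary. The upper bound needs neither of the two conditions. It strengthens the theorem of \citet{sk23} throughout their class of losses, and the lower bound shows that their rate cannot hold without a logarithmic factor.
\end{abstract}

\section{Introduction}

Gradient descent (GD) on linearly separable data is a basic model for why training without regularization generalizes. \citet{soudry} identified its limiting direction for exponentially tailed losses, and later work gave guarantees after finitely many steps \citep{shamir,sk22,telgarsky}. For general convex $\beta$-smooth losses the reference result is that of \citet{sk23}. It states that, for stepsize $\eta\le 1/(2\beta)$, with probability $1-\delta$ the population risk is
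\begin{equation}\label{eq:old}
O\left(\frac{r^2}{\gamma^2\eta T}+\frac{\beta r^2\big(\log^3 n+\log\frac1\delta\big)}{\gamma^2n}+\frac{r^2\log\frac1\delta}{\gamma^2\eta Tn}\right),
\end{equation}
where $r$ is a margin at which the loss has decayed to $r^2/(\gamma^2\eta T)$. For each decay rate that is at least polynomial, they also construct a loss with expected risk $\Omega\big(r^2/(\gamma^2\eta T)+\beta r^2/(\gamma^2n)\big)$.

These results leave two questions. First, the lower bound concerns the worst loss with a given decay rate, so it does not determine the risk of the loss one actually uses. In particular, \citet{sk23} ask whether Lipschitz losses do better. Second, even for the worst loss, the lower bound explains none of the logarithms in \eqref{eq:old}.

\subsection{Our contributions}

We answer both questions with one formula. It involves a second feature of the loss $\ell$, a \emph{growth function} $\omega$. For the usual losses $\omega(x)$ has the order of $\ell(-x)$ for large $x$, and $\omega(x)=\beta x^2$ is always a valid choice. The rate is
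\begin{equation}\label{eq:new}
\frac{r^2}{\gamma^2\eta T}
+\frac{1}{\gamma^2n}\max_{1\le s\le 2/\gamma}\frac{\omega(sr)\log(1+\min\{s,\kappa\})}{s^2}
+\frac{\omega(r/\gamma)\log\frac1\delta}{n},
\end{equation}
where $\kappa$, defined in \eqref{eq:params}, compares the training time with the sample size. Table~\ref{tab} gives examples.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{lll}
\toprule
\textbf{Loss} & \textbf{Worst-case risk at confidence $1-\delta$} & \textbf{Gap}\\
\midrule
Logistic &
$\dfrac{\log^2\tau}{\tau}+\dfrac{\log\tau}{n}\Big(\dfrac1{\gamma^2}+\dfrac{\log(1/\delta)}{\gamma}\Big)$ & $O(1)$\\
$\log^\nu(1+e^{-u})$, $1<\nu<2$ &
$\dfrac{\log^2\tau}{\tau}+\dfrac{\log^\nu\tau}{n}\Big(\dfrac1{\gamma^2}+\dfrac{\log(1/\delta)}{\gamma^\nu}\Big)$ & $O(1)$\\
Lipschitz with tail $u^{-a}$ &
$\tau^{-\frac{a}{2+a}}+\dfrac{\tau^{1/(2+a)}}{n}\Big(\dfrac1{\gamma^2}+\dfrac{\log(1/\delta)}{\gamma}\Big)$ & $O(1)$\\
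Squared hinge &
$\dfrac1\tau+\dfrac{\log(2+\min\{1/\gamma,T/n\})+\log(1/\delta)}{\gamma^2n}$ & $O(\log\log n)$\\
\bottomrule
\end{tabular}
\caption{Instances of Theorems~\ref{thm:upper} and~\ref{thm:lower}, for $\eta=1/(2\beta)$, large $\tau=\gamma^2T$, and $n,\gamma,\delta$ as in Theorem~\ref{thm:lower}. The gap is the ratio of the upper bound to the lower bound. Constants depend on the loss.}
\label{tab}
\end{table}

The middle term of \eqref{eq:new} has a simple reading. After long training, test points with margin about $-sr$ can have total probability $\log(1+s)/(s^2\gamma^2n)$, and each costs $\omega(sr)$. If $\omega$ is a subquadratic power, the worst choice is $s=O(1)$. If $\omega$ is quadratic, the worst choice is $s\approx1/\gamma$, and a logarithm appears.

Our upper bound exceeds \eqref{eq:new} by at most a factor $O(\log\log n)$ on the middle term. That factor is absent for subquadratic powers. For quadratic growth it is absent when $\beta\eta T=O(n)$, when $\gamma$ is constant, when $\min\{1/\gamma,\beta\eta T/n\}\ge n^{\Omega(1)}$, and when $\delta\le n^{-\Omega(1)}$. We do not know whether it is needed in the remaining cases.

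\paragraph{Summary of contributions.}
\begin{itemize}
\item Section~\ref{sec:upper} proves the upper bound for all smooth convex nonincreasing losses and all $T,n,\gamma,\delta$. Under the assumptions of \eqref{eq:old} alone, it replaces $\log^3n$ by a factor of order at most $\min\{\log n,\ \log(2/\gamma)\log\log n,\ \log^2(2/\gamma),\ 1+\beta\eta T/n\}$. For losses of slower growth it also lowers the power of $r$, and the power of $1/\gamma$ that multiplies $\log(1/\delta)$.
\item Section~\ref{sec:lower} proves that all three terms of \eqref{eq:new} are necessary, for each individual loss satisfying two regularity conditions. For quadratic growth this exceeds the lower bound of \citet{sk23} by an unbounded factor.
\end{itemize}

\subsection{Additional related work}

\paragraph{Uniform convergence and stability.}
The factor $\log^3n$ in \eqref{eq:old} comes from the uniform convergence theorem of \citet{srebro}. The multiclass extension of \citet{sk25} also carries polylogarithmic factors. For the zero-one loss, uniform margin bounds must contain a logarithm that grows with $n$ \citep{gronlund,larsen}. On-average stability avoids such factors in expectation. For general smooth losses the resulting bounds deteriorate when $T\gg n$ \citep{lei,niko}. For self-bounded Lipschitz losses, \citet{sk22} obtain a sample term of order $r^2/(\gamma^2n)$.

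\paragraph{Entropy of deleted examples.}
The closest work in technique is that of \citet{hk}, who prove that the hard-margin SVM has zero-one risk $O((\gamma^{-2}+\log(1/\delta))/n)$. They bound the entropy of a random set of deleted, misclassified examples by revealing it one bit at a time, and charge each bit to a drop in the variance of the predictor. We use this idea of theirs. Their argument rests on the optimality conditions of the SVM and treats one error size. Here we need a variance inequality along the GD trajectory, a count that decays like $\log(1+s)/s^2$ in the error size, and a way to sum over sizes. We also describe a predictor by a list of Perceptron updates, a classical device \citep{novikoff,graepel}.

\paragraph{Lower bounds.}
Our bound for the first term of \eqref{eq:new} adapts the two-point construction of \citet{shamir} and \citet{sk23}. The latter paper obtains its sample term from one unseen point. We use many rare points and a coupon-collector effect, the same effect that forces a logarithm in matrix Chernoff bounds \citep{tropp}.

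\section{Problem Setup}

An example is a vector $z\in\R^d$, the feature vector multiplied by its label. Examples are drawn from a distribution $\cD$, and the dimension is arbitrary.

\begin{assumption}[separability]\label{ass}
There is a unit vector $w^*$ such that $\|z\|\le1$ and $w^*\cdot z\ge\gamma>0$ almost surely.
\end{assumption}

For a loss $\ell$ and an i.i.d.\ sample $z_1,\dots,z_n$, the population and empirical risks are $L(w)=\E\,\ell(w\cdot z)$ and $\wh L(w)=\frac1n\sum_i\ell(w\cdot z_i)$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Logarithms are natural.

\subsection{Loss functions}

Throughout, $\ell:\R\to[0,\infty)$ is convex, nonincreasing and $\beta$-smooth. We use the standard inequality $\|\nabla f\|^2\le2\beta f$ for nonnegative $\beta$-smooth $f$.

\begin{definition}[growth function]
A function $\omega:(0,\infty)\to(0,\infty)$ is a \emph{growth function} for $\ell$ if, for all $a\in\R$, $x>0$ and $s\ge1$,
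\[
\ell(a-x)\le2\ell(a)+\omega(x)
\qquad\text{and}\qquad
s\,\omega(x)\le\omega(sx)\le s^2\omega(x).
\]
\end{definition}

A growth function is an increasing bijection of $(0,\infty)$, and the minimum of two growth functions is again one. If $\ell^{1/\nu}$ is $G$-Lipschitz for some $\nu\in[1,2]$, then $2(Gx)^\nu$ is a growth function. Since $\sqrt\ell$ is $\sqrt{\beta/2}$-Lipschitz, $\beta x^2$ is always one.

\subsection{Gradient Descent}

We fix $0<\eta\le1/(2\beta)$ and study the last iterate $w_T$ of
\[
w_1=0,\qquad w_{t+1}=w_t-\eta\nabla\wh L(w_t).
\]
Let $\omega$ be a growth function for $\ell$, and let $r>0$ be any number with
\begin{equation}\label{eq:r}
\ell(r)\le\eps:=\frac{r^2}{\gamma^2\eta T}.
\end{equation}
Every value $\phi^{-1}(\cdot)$ permitted in the upper bound of \citet{sk23}, for a tail function $\phi\ge\ell$, is such an $r$. Define
\begin{equation}\label{eq:params}
\kappa=1+\min\Big\{n,\frac{\eta T\omega(r)}{nr^2}\Big\},\qquad
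g(s)=\frac{\omega(sr)}{s^2\omega(r)}\log(1+\min\{s,\kappa\}),\qquad
\lambda=\max_{1\le s\le2/\gamma}g(s).
\end{equation}
Note that $\lambda\ge g(1)=\log2$. Changing $s\ge1$ by a bounded factor changes $g(s)$ by a bounded factor.

\section{Risk Upper Bounds}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, for all $T,n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
L(w_T)\lesssim\frac{r^2}{\gamma^2\eta T}+\frac{\Lambda\,\omega(r)}{\gamma^2n}+\frac{\omega(r/\gamma)\log(2/\delta)}{n},
\]
where
\[
\Lambda=\min\left\{\lambda\log\Big(2+\frac{\log n}{\lambda}\Big),\ \ \int_1^{2/\gamma}g(s)\frac{ds}{s},\ \ \kappa\right\}.
\]
\end{theorem}

If $\omega(x)$ is a multiple of $x^\nu$ with $\nu<2$, the integral gives $\Lambda\lesssim(2-\nu)^{-2}$. The choice $\omega(x)=\beta x^2$ gives the following direct strengthening of \eqref{eq:old}.

\begin{corollary}
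Let $\lambda_0=\log(2+\min\{n,1/\gamma,\beta\eta T/n\})$. With probability at least $1-\delta$,
\[
L(w_T)\lesssim\frac{r^2}{\gamma^2\eta T}+\frac{\beta r^2}{\gamma^2n}
\left(\min\Big\{\lambda_0\log\Big(2+\frac{\log n}{\lambda_0}\Big),\ \lambda_0\log\frac2\gamma,\ 1+\frac{\beta\eta T}{n}\Big\}+\log\frac2\delta\right).
\]
The minimum is always $O(\log(2n))$.
\end{corollary}

The proof of Theorem~\ref{thm:upper} works with a pool of $2n$ examples, half of which are used for training. We hide a random subset of the badly predicted held-out examples among the training examples. A counting argument shows that many nats per hidden example are needed to recover this subset. The structure of GD shows that a constant number per example suffices, plus an overhead. Hence the overhead bounds the number of bad examples. We then sum over the possible sizes of the loss.

\subsection{Preliminaries: Hiding Test Errors in the Sample}

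Let $H$ denote Shannon entropy and $h$ the binary entropy function. We use Gibbs' inequality: $H(X)\le\E\log(1/\pi(X))$ for any nonnegative weights $\pi$ of total mass at most one.

\begin{lemma}\label{lem:hide}
Let $S$ be uniform on a family of at least $e^{-p}\binom{2n}{n}$ subsets of $[2n]$ of size $n$. Let $B\subseteq[2n]\setminus S$ be a function of $S$. Form $I$ by keeping each element of $B$ independently with probability $\rho$, and put $U=S\cup I$. Then
\[
\big(\log(1/\rho)-1\big)\,\E|I|\le p+1+H(I\mid U).
\]
\end{lemma}

\begin{proof}
The pairs $(S,I)$ and $(U,I)$ determine each other, so
\[
H(U)+H(I\mid U)=H(S)+h(\rho)\E|B|\ge\log\tbinom{2n}{n}-p+\log(1/\rho)\E|I|.
\]
Give each set of size $n+j$, $j\ge0$, the weight $2^{-j-1}/\binom{2n}{n}$. Gibbs' inequality yields $H(U)\le\log\binom{2n}{n}+1+\E|I|$.
\end{proof}

\subsection{Properties of Gradient Descent}

For $t<T$ let $a_{t,i}=\frac\eta n|\ell'(w_t\cdot z_i)|$, and let $\alpha_i=\sum_{t<T}a_{t,i}$. Then $w_{t+1}=w_t+\sum_ia_{t,i}z_i$ and $w_T=\sum_i\alpha_iz_i$. The first two bounds below are, up to constants, those of \citet{sk23}.

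\begin{lemma}\label{lem:gd}
Let $\sigma^2=18\eta\,\omega(r)/(\gamma^2n)$. For every sample satisfying Assumption~\ref{ass},
\[
\max_{t\le T}\|w_t\|\le\frac{3r}{\gamma},\quad
\wh L(w_T)\le3\eps,\quad
\sum_i\alpha_i\le\frac{3r}{\gamma^2},\quad
\sum_{t,i}a_{t,i}^2\le\sigma^2,\quad
\sum_i\alpha_i^2\le T\sigma^2.
\]
\end{lemma}

\begin{proof}
The vector $\bar w=rw^*/\gamma$ has $\wh L(\bar w)\le\eps$. By convexity and $\eta\|\nabla\wh L\|^2\le\wh L$,
\[
\|w_{t+1}-\bar w\|^2\le\|w_t-\bar w\|^2+2\eta\eps-\eta\wh L(w_t).
\]
Summing shows that $\|w_t-\bar w\|^2$ for $t\le T$, and also $\eta\sum_{t\le T}\wh L(w_t)$, are at most $3r^2/\gamma^2$. Since $\wh L(w_t)$ is nonincreasing, the first two bounds follow. The third follows from $\gamma\sum_i\alpha_i\le w_T\cdot w^*$.

For $x\ge r$, convexity gives $x|\ell'(a)|\le\ell(a-x)-\ell(a)\le\ell(a)+\omega(r)x^2/r^2$. If $|\ell'(a)|\ge2\omega(r)/r$, take $x=r^2|\ell'(a)|/(2\omega(r))$ to get $\ell'(a)^2\le4\omega(r)\ell(a)/r^2$. So in all cases
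\[
\ell'(a)^2\le\frac{2\omega(r)}{r}|\ell'(a)|+\frac{4\omega(r)}{r^2}\ell(a).
\]
Therefore
\[
\sum_{t,i}a_{t,i}^2\le\frac\eta n\Big(\frac{2\omega(r)}{r}\sum_i\alpha_i+\frac{4\omega(r)}{r^2}\,\eta\sum_t\wh L(w_t)\Big)\le\sigma^2.
\]
The last bound follows by Cauchy--Schwarz.
\end{proof}

Now fix a pool $z_1,\dots,z_{2n}$ satisfying Assumption~\ref{ass}. For $S\subseteq[2n]$ of size $n$, let $w_t,a_{t,i},\alpha_i$ refer to GD trained on $S$, with $a_{t,i}=\alpha_i=0$ for $i\notin S$. Write $\psi_c(a)=\min\{a^3,a^c\}$. The next lemma is the main step. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:decode}
There is an absolute constant $C_0$ with the following property. Let $u\in\R$ and $x\ge\sigma$. Let $S,I$ be disjoint random subsets of $[2n]$ on a finite probability space, with $|S|=n$ and $w_T\cdot z_i\le u$ for all $i\in I$. Put $U=S\cup I$ and
\[
F=\{i\in S:w_T\cdot z_i\le u+2x\},\quad
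N^{\rm a}=\E\sum_i\psi_{1/2}\Big(\frac{\alpha_i}{x}\Big),\quad
N^{\rm b}=\min\Big\{n,\ \E\sum_i\psi_1\Big(\frac{\alpha_i}{x}\Big)\Big\}.
\]
\begin{enumerate}
\item[(a)] $H(I\mid U)\le C_0\big(\E|I|+\E|F|+N^{\rm a}\big)$.
\item[(b)] Let $R\ge1$, and let $v$ be any random vector on the same space. There are a random integer $M\ge0$ and a random vector $v'$, obtained by adding to $v$ exactly $M$ vectors of the form $\pm xz_i$, such that $\|w_T-v'\|^2\le\|w_T-v\|^2-Mx^2$ and
\[
H(I\mid U)\le H(v)+C_0\big(\E|I|+\E|F|+N^{\rm b}/R+\log(2R)\,\E M\big).
\]
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix a pool and $p\ge0$, let $S$ be as in Lemma~\ref{lem:hide}, and write $\ell_i=\ell(w_T\cdot z_i)$. We will show that
\begin{equation}\label{eq:goal}
\E\sum_{i\notin S}\ell_i\lesssim n\eps+\frac{\Lambda\,\omega(r)}{\gamma^2}+(p+1)\,\omega(r/\gamma).
\end{equation}
We use freely that $\Lambda\gtrsim1$.

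\paragraph{Levels.}
Let $\tilde\omega(x)=\min\{\omega(x),\beta x^2\}$, which is a growth function. For $k\ge0$ let $\theta_k=4^k(\eps+4\beta\sigma^2)$, and define $x_k$ by $\tilde\omega(2x_k)=\theta_k$. Then
\[
x_0\ge\sigma,\qquad x_{k+1}\ge2x_k,\qquad\theta_k\le4\omega(x_k).
\]
Call $k$ a \emph{level} if $4\theta_k<\ell(-3r/\gamma)$. Since $\ell(-3r/\gamma)\le2\eps+\tilde\omega(4r/\gamma)$, every level has $x_k<2r/\gamma$. All sums over $k$ below range over levels. In particular, $\sum_k\theta_k\lesssim\omega(r/\gamma)$.

Let $B_k=\{i\notin S:\ell_i>4\theta_k\}$. By Lemma~\ref{lem:gd} this set is empty unless $k$ is a level. Hence
\[
\sum_{i\notin S}\ell_i\le4n\theta_0+12\sum_k\theta_k|B_k|.
\]
For each level choose $u_k$ with $\ell(u_k)=4\theta_k$. Every $i\in B_k$ has $w_T\cdot z_i\le u_k$. Let $F_k,N_k^{\rm a},N_k^{\rm b}$ be as in Lemma~\ref{lem:decode} for $(u_k,x_k)$. If $i\in F_k$, then $4\theta_k\le2\ell(u_k+2x_k)+\theta_k\le2\ell_i+\theta_k$, so $\ell_i\ge\theta_k$. It follows that $\sum_k\theta_k|F_k|\le\frac43\sum_{i\in S}\ell_i\le4n\eps$.

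Draw sets $I_k\subseteq B_k$ as in Lemma~\ref{lem:hide}, independently given $S$, with $\rho=e^{-C_0-2}$. Combining Lemmas~\ref{lem:hide} and~\ref{lem:decode} and subtracting $C_0\E|I_k|$ from both sides gives
\[
\E|B_k|\lesssim p+1+\E|F_k|+\Delta_k.
\]
Here we may take $\Delta_k=N_k^{\rm a}$ by part (a). Since $\psi_{1/2}\le\psi_1$ and $|B_k|\le n$, we may also take $\Delta_k=N_k^{\rm b}$. By part (b), for any $v_k$ and $R_k\ge1$ we may take
\begin{equation}\label{eq:Delta}
\Delta_k=H(v_k)+N_k^{\rm b}/R_k+\log(2R_k)\,\E M_k.
\end{equation}
As $n\theta_0\le n\eps+36\omega(r)/\gamma^2$, it remains to bound $\sum_k\theta_k\Delta_k$ by the right side of \eqref{eq:goal}. The geometric growth of $x_k$ gives, for every $\alpha\ge0$,
\begin{equation}\label{eq:geom}
\sum_kx_k\psi_{1/2}(\alpha/x_k)\lesssim\alpha,\qquad
\sum_kx_k^2\psi_1(\alpha/x_k)\lesssim\alpha^2.
\end{equation}

\paragraph{Levels with $x_k\le r$.}
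Take $\Delta_k=N_k^{\rm a}$. Here $\theta_k\le4\omega(r)x_k/r$. By \eqref{eq:geom} and Lemma~\ref{lem:gd}, these levels contribute $\lesssim\frac{\omega(r)}{r}\E\sum_i\alpha_i\lesssim\omega(r)/\gamma^2$.

\paragraph{Levels with $x_k>r$.}
From now on sums range over these levels only. Put $s_k=x_k/r\in(1,2/\gamma)$, so that $\theta_k\le4s_k^2\omega(r)$. By Lemma~\ref{lem:gd} and \eqref{eq:geom},
\begin{equation}\label{eq:Nsum}
\sum_kN_k^{\rm b}\le\sum_k\frac{3}{\gamma^2s_k}\lesssim\frac1{\gamma^2},\qquad
\sum_ks_k^2N_k^{\rm b}\lesssim\min\Big\{\frac n{\gamma^2},\frac{T\sigma^2}{r^2}\Big\}\lesssim\frac\kappa{\gamma^2}.
\end{equation}
The choice $\Delta_k=N_k^{\rm b}$ therefore proves \eqref{eq:goal} with $\kappa$ in place of $\Lambda$.

For the other two entries of $\Lambda$, use \eqref{eq:Delta} with $R_k=\min\{s_k^2,\kappa\}$, and put $\mu_k=s_k^2\,\E M_k$. We have $s_k^2/R_k\le1+s_k^2/\kappa$ and $\log(2R_k)\le3\log(1+\min\{s_k,\kappa\})$. With \eqref{eq:Nsum} this gives
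\begin{equation}\label{eq:coarse}
\sum_k\theta_k\Delta_k\lesssim\frac{\omega(r)}{\gamma^2}+\omega(r)\sum_kg(s_k)\mu_k+\sum_k\theta_kH(v_k).
\end{equation}
First take every $v_k=0$. Then $H(v_k)=0$, and $\mu_k\le9/\gamma^2$ because $x_k^2M_k\le\|w_T\|^2$. Also $\sum_kg(s_k)\lesssim\int_1^{2/\gamma}g(s)\,ds/s$, since $s_{k+1}\ge2s_k$. This gives the second entry.

For the first entry let $J=\lceil\log_4(2+\lambda^{-1}\log n)\rceil$. Apply part (b) to the levels in decreasing order, with $v_k=v'_{k+J}$ if $k+J$ is a level and $v_k=0$ otherwise. The decreases in squared distance to $w_T$ telescope within each residue class modulo $J$. Hence
\begin{equation}\label{eq:mu}
\sum_k\mu_k\le9J/\gamma^2.
\end{equation}

The vector $v_k$ is determined by a list of triples $(j,i,\pm)$ with $j\ge1$, one for each summand $\pm x_{k+jJ}z_i$. The list has $M_{k+jJ}$ triples with first entry $j$. Give a triple the weight $2^{-j}/(8n)$, and give a list half the product of the weights of its triples. The triples have total weight $1/2$, so the lists have total weight one. By Gibbs' inequality,
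\[
H(v_k)\le1+\sum_{j\ge1}\big(j+\log(8n)\big)\,\E M_{k+jJ},
\]
where terms beyond the last level are zero. Since $s_k^2\,\E M_{k+jJ}\le4^{-jJ}\mu_{k+jJ}$,
\[
\sum_k\theta_kH(v_k)\lesssim\omega(r/\gamma)+\omega(r)\,4^{-J}\log(8n)\sum_k\mu_k.
\]
Now $4^{-J}\log(8n)\lesssim\lambda$ and $g(s_k)\le\lambda$. By \eqref{eq:mu}, the right side of \eqref{eq:coarse} is $\lesssim\omega(r/\gamma)+J\lambda\,\omega(r)/\gamma^2$. This proves \eqref{eq:goal}.

\paragraph{From the pool to the population.}
Let $p=\log(2/\delta)$, and let $nZ$ be the right side of \eqref{eq:goal}, including its constant. In any pool, fewer than $e^{-p}\binom{2n}{n}$ sets $S$ have average held-out loss above $Z$. Otherwise the family of these sets would violate \eqref{eq:goal}. By exchangeability, the average loss of $w_T$ on a fresh sample of size $n$ exceeds $Z$ with probability at most $\delta/2$.

All losses of $w_T$ lie in $[0,Z']$, where $Z'=2\eps+16\omega(r/\gamma)$. Condition on a training sample with $L(w_T)>2Z+8Z'/n$. The fresh average has variance at most $Z'L(w_T)/n$. By Chebyshev's inequality it is at least $L(w_T)/2>Z$ with probability at least $1/2$. Thus $\Pr(L(w_T)>2Z+8Z'/n)\le\delta$, which is the theorem. \qed

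\section{Risk Lower Bounds}\label{sec:lower}

In the next theorem the loss is given, and only the distribution is constructed.

\begin{theorem}\label{thm:lower}
Let $r$ satisfy \eqref{eq:r}, and suppose that for some $D\ge1$,
\begin{equation}\label{eq:reg}
\ell(-x)\ge\omega(x)/D\quad\text{for all }x>0,
\qquad\text{and}\qquad\ell(r/D)\ge800\eps.
\end{equation}
Let $\gamma\le1/6$, $\delta\le1/32$ and $n\ge\max\{\gamma^{-2},2\log(1/\delta)\}$. There is a distribution satisfying Assumption~\ref{ass} for which, with probability at least $\delta$,
\[
L(w_T)\ge c_D\left(\frac{r^2}{\gamma^2\eta T}+\frac{\lambda\,\omega(r)}{\gamma^2n}+\frac{\omega(r/\gamma)\log(1/\delta)}{n}\right),
\]
where $c_D>0$ depends only on $D$.
\end{theorem}

The first condition in \eqref{eq:reg} says that $\omega$ does not overstate the growth of $\ell$. The second excludes an unnecessarily large $r$ and extremely slow tails. With equality in \eqref{eq:r} and $\gamma^2\eta T$ large, it holds with a constant $D$ for exponential tails, for polynomial tails and for the squared hinge loss.

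Taking $\delta=1/32$ gives a lower bound on the expected risk. For the squared hinge loss with $\eta T\ge n/\gamma$, that bound is $\Omega(\log(1/\gamma)/(\gamma^2n))$. So \eqref{eq:old} becomes false if $\log^3n$ is replaced by a constant.

We prove the theorem through two lemmas, both under its hypotheses. The first gives the terms that depend on $n$. Its distribution has a frequent point that pushes $m$ coordinates downward, and $m$ rare points that each hold one of these coordinates up. If exactly one rare point is missing from the sample, its coordinate is driven far down. This event has constant probability even when each rare point has mass of order $\log(m)/n$.

\begin{lemma}\label{lem:blocks}
Let $s\ge2$ and $\vartheta\in(0,1/4]$, and let $k\ge1$ and $1\le m\le s$ be integers, with $k=1$ or $\vartheta=1/4$. Suppose that $5ks^2\le\gamma^{-2}$ and $km\log(m/\vartheta)\le n/2$. If $m>1$, suppose also that $800D^3m^2n\eps\le k\,\omega(sr)$. Then for some distribution satisfying Assumption~\ref{ass}, with probability at least $\vartheta/8$,
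\[
L(w_T)\ge\frac{k\,\omega(sr)\log(m/\vartheta)}{2048D^3n}.
\]
\end{lemma}

\begin{proof}
Take $k$ mutually orthogonal blocks, each with an orthonormal basis $e_0,\dots,e_m$. A block contains the \emph{rare points} $e_1,\dots,e_m$ and the \emph{anchor}
\[
y=(e_0-e_1-\dots-e_m)/s,
\]
which has norm at most one. The vector equal to $(s+m)e_0+e_1+\dots+e_m$ in every block has inner product one with every point. Its squared norm is at most $5ks^2$, so the margin is at least $\gamma$.

Give each rare point probability $q=1-(\vartheta/m)^{1/n}$. This lies between $\log(m/\vartheta)/(2n)$ and $\log(m/\vartheta)/n$. Divide the remaining mass, which is at least $1/2$, equally among the anchors.

Call a block \emph{good} if exactly one of its rare points is unseen and its anchor appears at least $n/(4k)$ times. A given rare point is unseen with probability $\vartheta/m$. Condition on this event. Some other rare point of the block is then unseen with probability at most $\vartheta$. The anchor count is binomial with mean at least $n/(2k)\ge1$. A binomial variable reaches the integer part of its mean with probability at least $1/2$. So a block is good with probability at least $\vartheta(1/2-\vartheta)\ge\vartheta/4$.

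It follows that at least $k/32$ blocks are good with probability at least $\vartheta/8$. This is immediate for $k=1$. For $\vartheta=1/4$ it holds because the fraction of good blocks lies in $[0,1]$ and has mean at least $1/16$. Assume this event. The training losses sum to at most $3n\eps$, so at least $k/64$ good blocks have total training loss at most $192n\eps/k$.

Fix such a block. We have $\ell(w_T\cdot y)\le768\eps$, so $w_T\cdot y\ge r/D$. If $m>1$, then
\[
\ell\Big(-\frac{sr}{2Dm}\Big)\ge\frac{\omega(sr)}{4D^3m^2}\ge\frac{200n\eps}{k},
\]
so each rare point in the sample has margin at least $-sr/(2Dm)$. Let $e_j$ be the unseen point. Every training point is orthogonal to $e_0+e_j$, and hence so is $w_T$. Therefore
\[
-2\,w_T\cdot e_j=s\,w_T\cdot y+\sum_{i\ne0,j}w_T\cdot e_i\ge\frac{sr}{2D}.
\]
The loss at $e_j$ is thus at least $\omega(sr)/(16D^3)$. Multiplying by $q\cdot k/64$ proves the claim.
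\end{proof}

The second lemma gives the term that depends on $T$. Here the badly predicted point may occur in the sample, but it is too rare to be fitted within $T$ steps.

\begin{lemma}\label{lem:time}
For some distribution satisfying Assumption~\ref{ass}, with probability at least $1/2$ we have $L(w_T)\ge\eps/(4\cdot10^4D^4)$.
\end{lemma}

\begin{proof}
From $800\eps\le\ell(0)\le2\eps+\omega(r)$ we get $2\eps\le\omega(r)$. Hence $q=\eps/(10^4D\omega(r))$ is at most $1/4$. Let $z_1=3\gamma e_1$ have mass $1-q$, and let $z_2=3\gamma(e_2-e_1)$ have mass $q$. The unit vector $(e_1+2e_2)/\sqrt5$ has margin at least $\gamma$. By Markov's inequality, with probability at least $1/2$ the empirical frequency of $z_2$ is at most $2q$. Assume this event.

Then $\ell(w_T\cdot z_1)\le6\eps$, so $w_T\cdot z_1\ge r/D$. Lemma~\ref{lem:gd} gives $|w_t\cdot z_2|\le13r$. By convexity, $|\ell'(w_t\cdot z_2)|\le\ell(-14r)/r\le226\,\omega(r)/r$. Consequently
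\[
3\gamma\,w_T\cdot e_2\le9\gamma^2\eta T\cdot2q\cdot\frac{226\,\omega(r)}{r}\le\frac r{2D}.
\]
So $w_T\cdot z_2\le-r/(2D)$, and $L(w_T)\ge q\,\omega(r)/(4D^3)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to attain each of the three terms with some distribution, and then use the distribution for the largest term. Lemma~\ref{lem:time} gives the first term. Lemma~\ref{lem:blocks} with $k=m=1$, $s=1/(3\gamma)$ and $\vartheta=8\delta$ gives the third.

For the second, fix $s\in[2,1/(3\gamma)]$. Put $\varrho=\omega(sr)/(s^2\omega(r))\le1$ and $\kappa_0=\omega(r)/(\gamma^2n\eps)$, so that $\kappa\le1+\kappa_0$. Choose
\[
\vartheta=\frac14,\qquad
k=\Big\lfloor\frac1{5\gamma^2s^2}\Big\rfloor\ge\frac1{10\gamma^2s^2},\qquad
m=\max\left\{1,\left\lfloor\min\Big\{s,\sqrt{\frac{\varrho\kappa_0}{8000D^3}}\Big\}\right\rfloor\right\}.
\]
Lemma~\ref{lem:blocks} applies, because $km\log(4m)\le2ks^2\le n/2$ and $k\,\omega(sr)/(n\eps)\ge\varrho\kappa_0/10$. Up to a factor depending on $D$, it gives the lower bound $\tilde g(s)\,\omega(r)/(\gamma^2n)$, where
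\[
\tilde g(s)=\varrho\log(2+\min\{s,\varrho\kappa_0\}).
\]
Now $g(s)\le\tilde g(s)+\varrho\log(1/\varrho)\le\tilde g(s)+1$ and $\tilde g(2)\ge\frac12\log2$. Every point of $[1,2/\gamma]$ is within a factor $6$ of a point of $[2,1/(3\gamma)]$. Hence $\lambda\lesssim\max_s\tilde g(s)$, as required.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:decode}}\label{app}

We prove both parts together, setting $v=0$ and $R=1$ in part (a). We reveal $I$ through a sequence of \emph{questions}. A question is a finitely valued random variable, selected on the basis of what is already known. Initially $U$ and $v$ are known, and hence so is $|I|=|U|-n$.

Let $\cF$ be the $\sigma$-field of current knowledge. The \emph{cost} of a question is the entropy of its answer on the current atom of $\cF$. If the answers determine $I$, the chain rule gives
\begin{equation}\label{eq:chain}
H(I\mid U)\le H(v)+\E[\text{total cost}].
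\end{equation}
All moments considered below are stopping times. We repeatedly use that $\E[X\one_A]=\E\big[\E[X\mid\cF]\one_A\big]$ when $A$ is the event that such a moment occurs and $\cF$ is evaluated at that moment.

Write $\xi_i=\one\{i\in I\}$, $q_i=\E[\xi_i\mid\cF]$ and $\hat\alpha_i=\E[\alpha_i\mid\cF]$. Call $i$ \emph{open} if $0<q_i<1$. Open indices belong to $U$. For a random vector, $\Var(w)=\E\|w-\E w\|^2$.

\subsection{Controlling the predicted coefficients}

We first define random variables $Y_i\ge0$ such that
\begin{equation}\label{eq:star}
\min\{1,\hat\alpha_i/x\}^3\le\E[Y_i\mid\cF].
\end{equation}
Their total mean $N=\sum_i\E Y_i$ will be at most $125N^{\rm a}$ in part (a), and at most $8N^{\rm b}$ in part (b).

In part (b), either take all $Y_i=1$ or take all $Y_i=8\psi_1(\alpha_i/x)$, whichever gives the smaller $N$. The first choice clearly satisfies \eqref{eq:star}. For the second, let $y=\E[\psi_1(\alpha_i/x)\mid\cF]$. Since $a\le\psi_1(a)^{1/3}+\psi_1(a)$, Jensen's inequality gives $\hat\alpha_i/x\le y^{1/3}+y$. This implies \eqref{eq:star}.

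In part (a), take $Y_i=125\min\{1,\alpha_i/x\}^3$. For $j\ge0$ let $P_{i,j}=\Pr(\alpha_i>2^jx\mid\cF)$. Whenever $8^{-j}<P_{i,j}<1$ for some pair $(i,j)$, we ask whether $\alpha_i>2^jx$. These \emph{size questions} take priority over every other action. Each pair is asked at most once, at cost $h(P_{i,j})\le P_{i,j}\log(e/P_{i,j})\le(1+3j)P_{i,j}$. Their expected total cost is therefore at most
\begin{equation}\label{eq:size}
\sum_{i,j}(1+3j)\Pr(\alpha_i>2^jx)\lesssim N^{\rm a}.
\end{equation}

Suppose no size question is pending. If $P_{i,0}=1$, then \eqref{eq:star} is immediate. Otherwise $P_{i,j}\le\min\{P_{i,0},8^{-j}\}\le4^{-j}P_{i,0}^{1/3}$ for all $j$. Let $y=\E[\min\{1,\alpha_i/x\}^3\mid\cF]\ge P_{i,0}$. Then
\[
\hat\alpha_i/x\le y^{1/3}+\sum_{j\ge0}2^{j+1}P_{i,j}\le5y^{1/3}.
\]
So in both parts, \eqref{eq:star} holds whenever the procedure below asks a question or ends a stage.

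\subsection{The procedure}

Put $m=\E|I|+N/R$ and $b_0=\lceil\log_2R\rceil$. We run \emph{passes} $b=b_0,b_0+1,\dots$, and note that $N\le2^bm$ in each. A pass maintains a guess $\hat w$ of $w_T$. In pass $b_0$ the guess starts at $v$. In each later pass it starts at the current value of $\E[w_T\mid\cF]$.

A pass consists of \emph{stages} $t=1,\dots,T-1$. In stage $t$ we apply the following two rules, breaking ties in a fixed way, until neither applies to any open index.
\begin{itemize}
\item \emph{Assisted question.} Suppose $\hat\alpha_i>2^{-5b}x$ or $q_i>2^{-b-1}$. Ask for the flag $f$, which is the sign of $(w_T-\hat w)\cdot z_i$ if $|(w_T-\hat w)\cdot z_i|>x$ and is $0$ otherwise. Ask for $\xi_i$ as part of the same question. Then replace $\hat w$ by $\hat w+fxz_i$.
\item \emph{Direct question.} If $\|\Cov(\xi_i,w_t\mid\cF)\|^2>x^2q_ih(q_i)$, ask for $\xi_i$.
\end{itemize}
Either question closes $i$ permanently. Recall that $h(q)\le q\log(e/q)\le4q^{3/4}$. So at the end of stage $t$ every open $i$ satisfies
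\begin{equation}\label{eq:end}
\hat\alpha_i\le2^{-5b}x,\qquad q_i\le2^{-b-1},\qquad\|\Cov(\xi_i,w_t\mid\cF)\|\le2xq_i^{7/8}.
\end{equation}

\subsection{Variance along the trajectory}

We claim that, with $\cF$ evaluated at the end of pass $b$,
\begin{equation}\label{eq:pass}
\E\Var(w_T\mid\cF)+x^2\,\E[\text{cost of the direct questions of pass }b]\le60\cdot2^{-b}mx^2.
\end{equation}

\paragraph{One step of GD.}
In this paragraph all moments are conditional on an atom of $\cF$ at the end of stage $t$. Let $\bar a_{t,i}=\E a_{t,i}$, and decompose
\[
a_{t,i}-\bar a_{t,i}=c_i+d_i,\qquad c_i=a_{t,i}-\E[a_{t,i}\mid\xi_i],\qquad d_i=\E[a_{t,i}\mid\xi_i]-\bar a_{t,i}.
\]
If $i$ is not open, $d_i=0$. If $i$ is open, $d_i=-\bar a_{t,i}(\xi_i-q_i)/(1-q_i)$, because $a_{t,i}=0$ when $\xi_i=1$.

Given $\xi_i$, it is known whether $i\in S$. Hence $a_{t,i}=\varphi(w_t\cdot z_i)$, where $\varphi$ is either $\frac\eta n|\ell'|$ or zero. In both cases $\varphi$ is nonincreasing and $\frac1{2n}$-Lipschitz, so
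\[
(X-X')(\varphi(X)-\varphi(X'))\le-2n(\varphi(X)-\varphi(X'))^2
\]
for all reals $X,X'$. Apply this to two copies of $w_t\cdot z_i$ that are independent given $\xi_i$. We obtain $\E[c_i\,w_t\cdot z_i]\le-2n\,\E c_i^2$. Also
\[
\Big\|\sum_i(c_i+d_i)z_i\Big\|^2\le4n\sum_ic_i^2+2\Big\|\sum_id_iz_i\Big\|^2.
\]
When we expand the variance of $w_{t+1}=w_t+\sum_ia_{t,i}z_i$, the terms $\E c_i^2$ therefore cancel, leaving
\[
\Var(w_{t+1})\le\Var(w_t)+2\sum_i\E[d_i\,w_t\cdot z_i]+2\,\E\Big\|\sum_id_iz_i\Big\|^2.
\]
The last expectation is the variance of $\sum_{i\text{ open}}\bar a_{t,i}\xi_iz_i/(1-q_i)$, a sum with at most $|I|$ nonzero terms. Bound this variance by the second moment, and use Cauchy--Schwarz and \eqref{eq:end}. The result is
\begin{equation}\label{eq:step}
\Var(w_{t+1})\le\Var(w_t)+8x\sum_{i\text{ open}}\bar a_{t,i}\,q_i^{7/8}+4\cdot2^{-b}|I|\sum_i\bar a_{t,i}^2.
\end{equation}

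\paragraph{Summing over the stages.}
We return to unconditional expectations. Since $|I|$ is known from the start, Jensen's inequality and Lemma~\ref{lem:gd} bound the expected sum of the last terms in \eqref{eq:step} by $4\cdot2^{-b}\sigma^2\,\E|I|\le4\cdot2^{-b}mx^2$.

For the middle terms fix $y\in(0,1)$. Let $A_{i,y}$ be the event that, at the end of some stage of this pass, $i$ is open and $q_i^{7/8}>y$. Let $\hat\alpha_{i,y}$ be the value of $\hat\alpha_i$ at the first such moment. Evaluating $q_i$ at that moment gives
\[
\sum_i\Pr(A_{i,y})\le y^{-8/7}\,\E|I|\le y^{-8/7}m.
\]
By \eqref{eq:star} and \eqref{eq:end},
\[
\sum_i\E\big[(\hat\alpha_{i,y}/x)^4\one_{A_{i,y}}\big]\le2^{-5b}N\le2^{-4b}m.
\]
In the next display the indicator for stage $t$ is evaluated at the end of that stage, so we may replace $\bar a_{t,i}$ by $a_{t,i}$. Then H\"older's inequality gives
\begin{align*}
\E\sum_{t,i}\bar a_{t,i}\one\{i\text{ open},\ q_i^{7/8}>y\}
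&\le\sum_i\E[\alpha_i\one_{A_{i,y}}]=\sum_i\E[\hat\alpha_{i,y}\one_{A_{i,y}}]\\
&\le x\,(2^{-4b}m)^{1/4}(y^{-8/7}m)^{3/4}=2^{-b}mx\,y^{-6/7}.
\end{align*}
Integrating over $y$ bounds the expected sum of the middle terms by $56\cdot2^{-b}mx^2$.

Finally, no question in stage $t$ increases the expected conditional variance of $w_t$. By the law of total variance, a direct question decreases it by
\[
\frac{\|\Cov(\xi_i,w_t\mid\cF)\|^2}{q_i(1-q_i)}\ge x^2h(q_i),
\]
which is $x^2$ times its cost. This is the step that follows \citet{hk}. Since $w_1=0$, telescoping over the stages proves \eqref{eq:pass}.

\subsection{The cost of assisted questions}

Let $Q_b$ be the number of assisted questions in pass $b$, and let $M_b$ be the number of nonzero flags among them. When such a question is asked about $i$, \eqref{eq:star} gives $\E[2^{15b}Y_i+2^{b+1}\xi_i\mid\cF]\ge1$. Hence
\begin{equation}\label{eq:Q}
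\E Q_b\le2^{15b}N+2^{b+1}\E|I|\le3\cdot2^{16b}m.
\end{equation}
A nonzero flag lowers $\|w_T-\hat w\|^2$ by at least $2x|(w_T-\hat w)\cdot z_i|-x^2\ge x^2$. For $b>b_0$ the guess starts at the conditional mean, so \eqref{eq:pass} for pass $b-1$ gives
\begin{equation}\label{eq:M}
\E M_b\le120\cdot2^{-b}m\qquad(b>b_0).
\end{equation}

Apply Gibbs' inequality to each flag, with weight $2^{-17b-2}$ on each of $\pm1$ and the remaining weight on $0$. The expected cost of the flags of pass $b$ is at most
\begin{equation}\label{eq:flags}
(17b+2)\,\E M_b+2^{-17b}\,\E Q_b.
\end{equation}
Next consider the cost of $\xi_i$ given the flag. If $f=0$ and $\hat w\cdot z_i>u+x$, then $w_T\cdot z_i>u$. So $\xi_i=0$, and the cost is zero. In every other case the cost is at most one, and either $f\ne0$ or $w_T\cdot z_i\le u+2x$. The latter implies $i\in I\cup F$. Each index is asked at most once, so over all passes these bits have expected cost at most $\E|I|+\E|F|+\sum_b\E M_b$.

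\subsection{Conclusion}

The probability space is finite, and each outcome sees finitely many questions. So there is a pass after which no question is asked. Letting $b\to\infty$ in \eqref{eq:pass} shows that $w_T$ is known at that point. Every index that is still open then has $w_T\cdot z_i\le u$, and so lies in $I\cup F$. We ask for $\xi_i$ at these indices. This determines $I$, at expected cost at most $\E|I|+\E|F|$.

Add all the costs, using \eqref{eq:pass} for the direct questions and \eqref{eq:Q}--\eqref{eq:flags} for the assisted ones. Since $\sum_b(b+1)2^{-b}<\infty$, the expected cost of all questions other than size questions is
\[
\lesssim m+\E|F|+(b_0+1)\,\E M_{b_0}.
\]
In part (a), $b_0=0$ and $\E M_0\le\E Q_0\le3m$. Adding \eqref{eq:size} and using \eqref{eq:chain} proves the claim. In part (b) there are no size questions, and $b_0+1\lesssim\log(2R)$. The claim follows from \eqref{eq:chain}, with $M=M_{b_0}$ and with $v'$ the guess at the end of pass $b_0$. \qed

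\end{document}
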